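\documentclass[reqno]{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title[Exact fixed points under small random perturbations]{Constructive proof of the almost sure existence of exact fixed points and Nash equilibria under small random perturbations by Sperner's lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We define an arbitrarily small random H\"older continuous function $W$ with the following property. For every compact convex $K\subset[0,1]^n$ and every uniformly continuous $f:K\to\R^n$, we can almost surely construct an exact fixed point of $f+W$ followed by the projection onto $K$. The distribution of $W$ does not depend on $f$, and no non-constancy condition is imposed. We obtain a similar theorem for Nash equilibria of games with finite-dimensional compact convex strategy sets, when each payoff is concave and continuously differentiable in the player's own strategy. The proofs belong to Bishop's constructive mathematics. For $n\geq2$ a random constant cannot replace $W$.
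\end{abstract}

\maketitle

\section{Introduction}

Sperner's lemma produces points that a continuous self-map of a simplex moves very little. It does not produce a fixed point, and Brouwer's theorem has no constructive proof\footnote{Orevkov \cite{orevkov} and Baigger \cite{baigger} gave computable counterexamples in the square. The theorem is equivalent to weak K\"onig's lemma in reverse mathematics \cite{st}, in the Weihrauch lattice from dimension two on \cite{blmp}, and constructively \cite{hendtlass, kawai}. On the non-computability of equilibria of finite games see \cite{cp}.}. One would therefore like to know how large a part of the theorem can be saved. Van Dalen \cite{dalen} proposed a hypothesis of local non-constancy. Tanaka introduced the stronger hypothesis of sequential local non-constancy, for functions in \cite{ta1} and for finite games in \cite{ta2}. It forces the fixed points to be isolated.

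In dimension one there is a well-known answer which needs no hypothesis of this kind. Let $f:\R\to\R$ be bounded and uniformly continuous. If $v$ is apart from the countably many numbers $q-f(q)$ with $q$ rational, then bisection solves $x=f(x)+v$ exactly. Thus the one-dimensional theorem becomes constructive, for all functions, when we add a small random constant.

This paper proves a counterpart of that fact in every dimension. Random constants no longer work. In dimension two the corresponding statement implies the intermediate value theorem, and from dimension three on there is a computable $f$ such that, for almost every small $v$, no fixed point of $f+v$ is computable from $v$. We use instead
\[W(x)=w_1(x_1)+\dots+w_n(x_n),\]
where the $w_j$ are independent random curves in $\R^n$ of Weierstrass type. They can be arbitrarily small, and H\"older continuous with any prescribed exponent below $1/n$. Let $K\subset[0,1]^n$ be compact and convex, and let $\pi$ be the nearest point projection onto $K$. Theorem \ref{main} says that for every uniformly continuous $f:K\to\R^n$ we can almost surely construct an exact solution of
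\[x=\pi(f(x)+W(x)).\]
Theorem \ref{nash} gives exact Nash equilibria of differentiable concave games under a random perturbation of payoffs which preserves concavity.

The point is that the perturbation is chosen without knowledge of $f$. It is trivial to approximate a given function by one with a known fixed point, and stability of fixed points is generic in the sense of Baire category \cite{fort}. Our statement is of the measure-theoretic kind introduced in \cite{chr, hsy}: Brouwer's theorem is constructive for a \emph{prevalent} function. It also differs from probabilistic computation for an unperturbed problem \cite{bgh}. For some computable self-maps of the square, no algorithm which tosses coins finds a fixed point with positive probability (see Section \ref{sec5}).

The idea of the proof is as follows. In \cite{ta2} the vertices of a partition are moved away from the fixed points. We try to move an entire cutting surface away from them, and then use parity to decide on which side to continue. If most of the attempted cuts are obstructed, there are many arcs of approximate fixed points. In that case we give up the topological argument, because along those arcs the unexamined part of $W$ creates, with high probability, an exact fixed point that we can locate. Both ingredients have precedents. Localization of zeros by an index is standard, see \cite{collins, blmp}. Second moment arguments which show that a rough random function attains a value are classical \cite{kahane}, and they are applied to sums with an arbitrary continuous function in \cite{bde}. To our knowledge the alternative between the two, and the resulting theorems, are new.

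Section \ref{sec2} prepares the parity argument. Section \ref{sec3} contains the fixed point theorem, Section \ref{sec4} treats games, and Section \ref{sec5} treats constant perturbations. We work in the framework of \cite{bb, br}, which includes dependent choice. Only the statements about non-computability are understood classically.

\section{Sperner's lemma}\label{sec2}

We write $|\cdot|$ for the maximum norm of $\R^n$ and $\|\cdot\|$ for the Euclidean norm. A \emph{polyhedron} is a finite, possibly empty, union of $n$-simplices with rational vertices. All triangulations have rational vertices, so operations on them are finite computations. A simplex is \emph{fully labeled} if all of $0,1,\dots,n$ occur as labels of its vertices. For a constructive proof of the following lemma see \cite[Appendix A]{ta2}.

\begin{lem}[Sperner's lemma]\label{sperner}
Number the facets of an $n$-simplex $0,\dots,n$. Label the vertices of a triangulation with $0,\dots,n$ so that label $i$ does not occur on facet $i$. Then the number of fully labeled $n$-simplices is odd.
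\end{lem}

For $z\in\R^n$ put $\lambda_i(z)=z_i$ for $1\leq i\leq n$, and $\lambda_0(z)=-\sum_i z_i$. Let $g:\R^n\to\R^n$ be uniformly continuous.

\begin{defn}
An \emph{$\eta$-labeling} of a polyhedron is a triangulation, on each simplex of which $g$ varies by at most $\eta$, together with a label $\ell(y)$ for each vertex $y$ such that $\lambda_{\ell(y)}(g(y))>-\eta$.
\end{defn}

Since $\sum_i\lambda_i=0$, such labelings exist for every $\eta>0$, and finitely many approximate values of $g$ suffice to find one.

\begin{lem}\label{index}
Suppose that $|g|\geq c>0$ on the boundary of a polyhedron $P$. The parity of the number of fully labeled $n$-simplices is the same for all $\eta$-labelings of $P$ with $3n\eta\leq c$. Call it the \emph{index} of $P$.
\begin{enumerate}
\item If the index of $P$ is odd, then $P$ contains points where $|g|$ is arbitrarily small.
\item Let $P=P^-\cup P^+$, where $P^\pm$ are polyhedra with disjoint interiors and $|g|$ is bounded away from $0$ on $P^-\cap P^+$. Then the index of $P$ is the sum modulo $2$ of the indices of $P^-$ and $P^+$.
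\item If $|g(y)-y|\leq R$ for all $y$, with $R$ rational, then the simplex
\[\Delta=\{y:\lambda_i(y)\geq-n(R+1)\text{ for all }i\}\]
has odd index, and $|g|\geq1$ on its boundary.
\end{enumerate}
\end{lem}
\begin{proof}
The proof is given in Appendix \ref{app}.
\end{proof}

\section{Fixed point of a randomly perturbed function}\label{sec3}

Fix $\varepsilon>0$ and an integer $N>16n$, and put
\[\theta_k=\varepsilon N^{-k},\qquad p=(36N)^{-n},\qquad b=8(72N)^n.\]
Note that $bp=2^{n+3}$. A \emph{cell of level $k$} is an interval $[lb^{-k},(l+1)b^{-k}]$ with $0\leq l<b^k$, $l$ an integer.

\begin{defn}[Random curves]
For $1\leq j\leq n$ and $k\geq1$ let $Z_{j,k}:[0,1]\to\R^n$ be affine on each cell of level $k$. Its values at the endpoints of the cells are uniformly distributed in the finite set $(N^{-1}\mathbb Z\cap[-4,4])^n$, and all these values, for all $j$ and $k$, are independent. Define
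\[w_j=\sum_{k\geq1}\theta_kZ_{j,k}.\]
\end{defn}

We have $|w_j|\leq\varepsilon/(4n)$ and
\[|w_j(t)-w_j(t')|\leq\sum_k8\theta_k\min(1,b^k|t-t'|).\]
So $w_j$ is H\"older continuous with exponent $\log N/\log b$, which tends to $1/n$ as $N\to\infty$.

The sample space $\Omega$ consists of the arrays $\omega=(Z_{j,k})$. We call the $Z_{j,k}$ the \emph{entries} of $\omega$. Each entry has finitely many possible values, and $\Omega$ is compact in a product metric. A \emph{basic set} is a subset of $\Omega$ given by listing the allowed joint values of finitely many entries. Its probability is a rational number obtained by counting.

\begin{defn}[Almost surely]\label{as}
A statement about $\omega$ holds \emph{almost surely} if for each $\delta>0$ we can construct basic sets $E_1,E_2,\dots$ with $\Pr(E_r)\leq2^{-r}\delta$ such that the statement holds for every $\omega$ which belongs to none of them.
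\end{defn}

Such a statement holds on a full set in the sense of \cite{bb}. Indeed, let $E^s_r$ be the sets for $\delta=2^{-s}$. The series of their characteristic functions, ordered by $r+s$, has summable integrals. A point at which it converges avoids all $E^s_r$ with $s$ large.

We need two elementary lemmas.

\begin{lem}\label{prob}
Let $t\in[0,1]$ and $z\in[-1,1]^n$ be rational. Then
\[\Pr\bigl(|Z_{j,k}(t)-z|\leq1/(2N)\bigr)\geq p.\]
If $|t-t'|>2b^{-k}$, then $Z_{j,k}(t)$ and $Z_{j,k}(t')$ are independent.
\end{lem}
\begin{proof}
The $i$-th coordinate of $Z_{j,k}(t)$ is $a\xi+(1-a)\xi'$, where $a\geq1/2$ and $\xi,\xi'$ come from the ends of a cell containing $t$. With probability at least $1/4$ we have $|\xi'|\leq1$. Then $(z_i-(1-a)\xi')/a$ lies in $[-3,3]$, and $\xi$ is within $1/(2N)$ of it with probability at least $1/(8N+1)\geq1/(9N)$. The $n$ coordinates are independent, which gives the first claim. In the second claim the cells containing $t$ and $t'$ have no common end.
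\end{proof}

Let $\psi$ be a real function. A directed segment \emph{spans} an interval $I$ if $\psi\leq\min I$ at its first end and $\psi\geq\max I$ at its second end.

\begin{lem}\label{span}
Let $y_0,\dots,y_q$ be the vertices of a polygonal path, and let $\alpha<\beta$ be rational numbers with $\psi(y_0)\leq\alpha$ and $\psi(y_q)\geq\beta$. From approximate values of $\psi(y_0),\dots,\psi(y_q)$ we can assign to some of the edges non-overlapping rational subintervals of $[\alpha,\beta]$, of total length at least $(\beta-\alpha)/2$, so that each of these edges spans its interval.
\end{lem}
\begin{proof}
Put $\gamma=(\beta-\alpha)/(4q)$. Choose a rational $t_i\in[\alpha,\beta]$ within $\gamma$ of $\min(\max(\psi(y_i),\alpha),\beta)$, with $t_0=\alpha$ and $t_q=\beta$. Let $T_i=\max(t_0,\dots,t_i)$. Whenever $T_i-T_{i-1}>2\gamma$, assign $[T_{i-1}+\gamma,T_i-\gamma]$ to the $i$-th edge. The edge spans this interval because $t_{i-1}\leq T_{i-1}$ and $t_i=T_i$. The total length is at least $\beta-\alpha-2q\gamma$.
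\end{proof}

Let $K\subset[0,1]^n$ be inhabited, compact and convex. The Euclidean nearest point projection $\pi:\R^n\to K$ exists constructively and does not increase Euclidean distances. For $x\in K$ we have $x=\pi y$ if and only if $\langle y-x,z-x\rangle\leq0$ for all $z\in K$. Our main result is the following.

\begin{thm}\label{main}
Let $W(x)=\sum_jw_j(x_j)$. For every uniformly continuous $f:K\to\R^n$, almost surely there exists $x\in K$ such that $x=\pi(f(x)+W(x))$.
\end{thm}

If the $\varepsilon$-neighborhood of $f(K)$ is contained in $K$, the conclusion is $x=f(x)+W(x)$. The exceptional sets necessarily depend on $f$, since for fixed $\omega$ the function $f+W$ is arbitrary.

For games we need a more general statement, in which $w_j$ acts on some coordinates only. Let $L_1,\dots,L_n$ be coordinate projections of $\R^n$, that is, maps which replace certain coordinates by $0$. Put
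\begin{equation}\label{defg}
W(x)=\sum_{j=1}^nL_jw_j(x_j),\qquad g(y)=y-f(\pi y)-W(\pi y)\quad(y\in\R^n).
\end{equation}
We suppress $\omega$ in the notation. The function $g$ is uniformly continuous on $\R^n\times\Omega$, and $g(y)-y$ is bounded. The next definition says that the equations on which $w_j$ does not act can be solved directly.

\begin{defn}[Correction]\label{corr}
A \emph{correction} for $j$ is a uniformly continuous function $\rho_j:\R^n\times\Omega\to\R^n$ with the following properties.
\begin{enumerate}
\item[(a)] It does not depend on the entries $Z_{j,1},Z_{j,2},\dots$.
\item[(b)] $g(\rho_jy)=L_jg(\rho_jy)$ for all $y$ and $\omega$.
\item[(c)] For each $\eta>0$ there is $\eta'>0$ such that, for all $y$ and $\omega$, $|g(y)|\leq\eta'$ implies $|\rho_jy-y|\leq\eta$.
\end{enumerate}
\end{defn}

If $L_j$ is the identity, then $\rho_jy=y$ is a correction. So Theorem \ref{main} is a case of the following theorem.

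\begin{thm}\label{general}
Let $f:K\to\R^n$ be uniformly continuous, let $W$ and $g$ be given by \eqref{defg}, and suppose that there is a correction for each $j$. Then almost surely there exists $x\in K$ such that $x=\pi(f(x)+W(x))$.
\end{thm}

\begin{proof}
Fix a rational $\delta\in(0,1)$ and put
\[A_r=\frac{40\cdot2^r}{p^2\delta}.\]
Let $\psi_j(y)\in[0,1]$ be the $j$-th coordinate of $\pi\rho_jy$. The proof has four steps.

\medskip\noindent(1) \emph{The procedure.}
We describe a procedure with stages $r=1,2,\dots$. It reads entries of $\omega$, and at any stage it may fail. Its \emph{record} is the list of entries read so far, with their values. All choices depend only on the record, and every assertion made during the procedure holds for all $\omega$ that agree with the record. This can be arranged because a stage uses only finitely many approximate values of uniformly continuous functions. To obtain such a value we read finitely many entries, and only entries on which the function depends.

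There are finitely many possible records after $r$ stages. Hence the set $E_r$ of those $\omega$ for which the procedure fails at stage $r$ is basic. Given the record, an unread entry still has its original distribution. We shall show that, given any earlier record, stage $r$ fails with probability at most $2^{-r}\delta$. Then $\Pr(E_r)\leq2^{-r}\delta$.

The procedure begins with \emph{cutting stages}. It may switch to \emph{hitting stages}, and then it never switches back. Each stage works with one index $j$, which we drop from $L_j$, $\rho_j$, $\psi_j$ and $Z_{j,k}$. Define
\[H_k(y)=g(\rho y)+\sum_{l\geq k}\theta_lLZ_l(\psi(y)).\]
The sum cancels the terms of $g(\rho y)$ which contain $Z_k,Z_{k+1},\dots$. By (a), therefore, \emph{none of $H_k$, $\rho$, $\psi$ depends on $Z_k,Z_{k+1},\dots$}. By (b), $H_k=LH_k$. Since also $4/(N-1)\leq1/4$, we have
\begin{equation}\label{rec}
H_{k+1}=L(H_k-\theta_kZ_k\circ\psi),\qquad|H_{k+1}-g\circ\rho|\leq\theta_k/4.
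\end{equation}

A \emph{family of level $k$} is a finite list of segments $S$ with rational ends, together with non-overlapping rational intervals $I_S\subset[0,1]$, such that $S$ spans $I_S$ and $|H_k|\leq\theta_k$ on $S$. Its \emph{mass} is the total length of the intervals.

\medskip\noindent(2) \emph{A cutting stage.}
Cutting stage $r$ starts with a polyhedron $P$ of odd index for $g$, a positive lower bound for $|g|$ on its boundary, and rational intervals $J_1,\dots,J_n\subset[0,1]$ of positive length such that $\psi_i(P)\subset J_i$. For $r=1$ we take the simplex $\Delta$ of Lemma \ref{index}(3) and $J_i=[0,1]$.

Let $j\equiv r\pmod n$, and take an integer $M\geq16A_r$. Choose $k$ so large that
\begin{enumerate}
\item[(i)] the entries $Z_k,Z_{k+1},\dots$ are unread;
\item[(ii)] the middle third of $J_j$ contains $2M$ pairwise disjoint cells of level $k$;
\item[(iii)] $|y-y'|\leq\theta_k$ implies $|\psi_i(y)-\psi_i(y')|\leq2^{-r}$ for all $i$.
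\end{enumerate}
Put $d=b^{-k}/4$ and $D(y)=\max(|H_k(y)|,|\rho y-y|)$. Triangulate $P$ finely. Attach to each $n$-simplex $\sigma$ a rational number $t(\sigma)$ with $|\psi-t(\sigma)|\leq d/2$ on $\sigma$. Mark $\sigma$ either \emph{low} or \emph{high}, in such a way that
\[D\leq\theta_k\text{ on low simplices},\qquad D\geq\theta_k/2\text{ on high simplices}.\]
All this leaves $Z_k,Z_{k+1},\dots$ unread.

Consider one of the $2M$ cells, say $[c,c+4d]$. Call $\sigma$ \emph{left} if $t(\sigma)\leq c+d$ and \emph{right} if $t(\sigma)\geq c+3d$. Let $\mathcal C$ be the smallest collection of $n$-simplices which contains all left simplices, and which contains every low simplex that meets a low member of $\mathcal C$. We call the cell \emph{crossed} if $\mathcal C$ contains a right simplex, and \emph{walled} otherwise. There are two cases.

\emph{Case A: at least $M$ cells are crossed.} For each of $M$ crossed cells there is a chain of low simplices from a left one to a right one. It contains a rational polygonal path which begins where $\psi\leq c+3d/2$ and ends where $\psi\geq c+5d/2$. Apply Lemma \ref{span} to these paths. We obtain a family of level $k$ with mass at least
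\[Md/2\geq A_{r+1}b^{-k}.\]
Its segments lie in low simplices. We choose a rational cube containing $P$ and switch to hitting stages, keeping $j$ fixed from now on.

\emph{Case B: fewer than $M$ cells are crossed.} Then at least $M$ cells are walled. Now read $Z_k$. It vanishes identically on a given cell with probability $(8N+1)^{-2n}\geq p^2$, independently for disjoint cells. The stage fails if $Z_k$ vanishes identically on none of the walled cells. The probability of this is at most
\[(1-p^2)^M\leq\frac1{p^2M}\leq2^{-r}\delta.\]

Otherwise take a walled cell $[c,c+4d]$ on which $Z_k=0$. Let $P^-$ be the union of its collection $\mathcal C$, and let $P^+$ be the union of the other $n$-simplices. No simplex of $P^-$ is right and no simplex of $P^+$ is left. Hence
\begin{equation}\label{sides}
\psi\leq c+4d\text{ on }P^-,\qquad\psi\geq c\text{ on }P^+.
\end{equation}
Let $y\in P^-\cap P^+$. By the definition of $\mathcal C$, the point $y$ lies in a high simplex. By \eqref{sides}, $Z_k(\psi(y))=0$, so $H_{k+1}(y)=H_k(y)$. Now \eqref{rec} gives
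\[\max(|g(\rho y)|,|\rho y-y|)\geq\theta_k/4.\]
By (c) and the uniform continuity of $g$, the left side is uniformly small when $|g(y)|$ is small. Thus we obtain a positive lower bound for $|g|$ on $P^-\cap P^+$.

By Lemma \ref{index}(2), one of $P^-$, $P^+$ has odd index. We find out which by reading finitely many further entries and counting fully labeled simplices. This polyhedron replaces $P$. By \eqref{sides} and (ii) we can replace $J_j$ by a subinterval whose length is between one third and two thirds of the old length. The next stage is again a cutting stage.

\medskip\noindent(3) \emph{A hitting stage.}
Hitting stage $r$ starts with a level $k$ such that $Z_k,Z_{k+1},\dots$ are unread, a family of level $k$ with mass $\mu\geq A_rb^{-k}$, and a rational cube $Q$ containing its segments.

Divide $Q$ into $2^n$ cubes of half the side. Subdivide the segments so that each piece $S$ has the following properties:
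\begin{itemize}
\item it lies in one of the smaller cubes;
\item $\psi$ varies on $S$ by at most $b^{-k}/(32N)$;
\item $|H_k/\theta_k-z_S|\leq1/(4N)$ on $S$, for some rational $z_S\in[-1,1]^n$.
\end{itemize}
Apply Lemma \ref{span} to each subdivided segment and its interval. We get a family of level $k$, consisting of such pieces, with mass $\mu'\geq\mu/2$. Let $t_S$ be the midpoint of $I_S$. As $S$ spans $I_S$, the length of $I_S$ and the values of $|\psi-t_S|$ on $S$ are at most $b^{-k}/(32N)$.

Only now read $Z_k$, and \emph{keep} $S$ if $|Z_k(t_S)-z_S|\leq1/(2N)$. The function $Z_k$ has Lipschitz constant at most $8b^k$. So on a kept segment \eqref{rec} gives
\[|H_{k+1}|\leq\theta_k\Bigl(\frac1{4N}+\frac1{2N}+\frac1{4N}\Bigr)=\theta_{k+1}.\]
Thus the kept segments form a family of level $k+1$. Let $X$ be its mass. By Lemma \ref{prob} the expectation of $X$ is at least $p\mu'$, and the decisions about $S$ and $S'$ are independent unless $|t_S-t_{S'}|\leq2b^{-k}$. For a given $S$, the intervals $I_{S'}$ satisfying this inequality lie in an interval of length $5b^{-k}$. Hence the variance of $X$ is at most $5b^{-k}\mu'$.

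The stage fails if $X<p\mu'/2$. By Chebyshev's inequality the probability of this is at most
\[\frac{20}{p^2\mu'b^k}\leq\frac{40}{p^2A_r}=2^{-r}\delta.\]
Otherwise the kept segments in one of the smaller cubes have mass at least
\[2^{-n}\cdot\frac{p\mu}4=\frac{2\mu}b\geq A_{r+1}b^{-(k+1)}.\]
The next hitting stage starts with level $k+1$, these segments and this cube.

\medskip\noindent(4) \emph{Convergence.}
Let $\omega$ belong to none of the $E_r$. We cannot decide whether a switch ever occurs, so we define a single sequence $(y_r)$ which covers both possibilities.

Suppose that stage $r$ is a cutting stage. Let $P_r$ and $B_r=J_1\times\dots\times J_n$ be its initial data. By Lemma \ref{index}(1) and (c) we can choose $y_r\in P_r$ such that $|g(y_r)|\leq2^{-r}$ and $\pi y_r$ is within $2^{-r}$ of $B_r$.

Suppose that the switch occurs at cutting stage $r_0$, with level $k_0$. Choose a point on a segment of each later family. These points lie in nested cubes whose sides are halved each time, so they converge to a point $y$. By \eqref{rec}, $y^*=\rho y$ satisfies $g(y^*)=0$. All the chosen points lie in low simplices of $P_{r_0}$. Hence $|y^*-y|\leq\theta_{k_0}$ and $(\psi_1(y),\dots,\psi_n(y))\in B_{r_0}$. By (c), $\rho_iy^*=y^*$ for every $i$, so $\pi y^*=(\psi_1(y^*),\dots,\psi_n(y^*))$. By (iii), $\pi y^*$ is within $2^{-r_0}$ of $B_{r_0}$. We put $y_r=y^*$ for all $r>r_0$.

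Let $x_r=\pi y_r$. If stage $r$ is a hitting stage, then $x_s=x_r$ for all $s\geq r$. If it is a cutting stage, then every $x_s$ with $s\geq r$ is within $2^{-r}$ of $B_r$, because the boxes are nested. In both cases
\begin{equation}\label{cauchy}
|x_s-x_r|\leq(2/3)^{\lfloor(r-1)/n\rfloor}+2^{1-r}\qquad(s\geq r).
\end{equation}
So $(x_r)$ converges to a point $x\in K$. Finally,
\[\|x_r-\pi(f(x_r)+W(x_r))\|\leq\|g(y_r)\|\longrightarrow0,\]
and therefore $x=\pi(f(x)+W(x))$.
\end{proof}

The proof is an algorithm. In particular, if $K$, $\varepsilon$ and $f$ are computable, then for almost every $\omega$ a solution in Theorem \ref{main} is computable from $\omega$. For H\"older continuous functions, with any exponent, the number of evaluations is polynomial in each fixed dimension.

\begin{cor}
In Theorem \ref{main} let $|f|\leq R$ and $|f(x)-f(x')|\leq R|x-x'|^\alpha$, where $0<\alpha\leq1$. Let $\varepsilon,\delta,\eta\in(0,1/2]$. From at most $(\varepsilon\delta\eta)^{-C}$ approximate evaluations of $f$ we can find a point which, with probability at least $1-\delta$, is within $\eta$ of an exact solution. Here $C$ depends only on $n$, $N$, $\alpha$ and $R$.
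\end{cor}
\begin{proof}
We write $C$ for various such constants. Here $\rho_j$ is the identity, and $\psi_j$ involves neither $f$ nor $\omega$. Choose increasing levels $k$ at successive stages. Then the lower bound for $|g|$ on all boundaries occurring at level $k$ is at least $\theta_k/4$. So a stage of level $k$ needs values of $g$ and $H_k$ only to accuracy $\theta_k/C$, and it reads no entry of level above $k+C$. At stage $r$ the intervals $J_i$ have length at least $3^{-r}$. Hence (i)--(iii) can be met with $k\leq C(r+\log(1/\delta))$.

Use successive dyadic subdivisions of $\Delta$ as triangulations. By H\"older continuity, simplices and pieces of segments of diameter $\theta_k^C$ are small enough. A cutting stage therefore takes at most $\theta_k^{-C}$ evaluations, and the first family has at most $M\theta_k^{-C}$ segments, where we take $M=\lceil16A_r\rceil$. A hitting stage does not increase the total length of the segments. It cuts each segment into at most $n+1$ parts at the faces of the smaller cubes, and then adds at most $\theta_k^{-C}$ division points per unit length. It takes one evaluation per piece. Thus $r$ stages take at most $(2^r/(\varepsilon\delta))^C$ evaluations.

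After $2r$ stages either stage $r$ was a cutting stage, and $B_r$ locates the solution as in \eqref{cauchy}, or the cube $Q$ has been halved at least $r$ times. So $r\leq C\log(1/\eta)$ suffices.
\end{proof}

\section{Nash equilibrium in strategic game}\label{sec4}

Let there be $m\geq2$ players. Player $i$ has an inhabited compact convex strategy set $K_i\subset[0,1]^{n_i}$. Put $n=\sum_in_i$ and $K=\prod_iK_i$. We write $x^i$ for the block of coordinates of player $i$, and $x^{-i}$ for the other coordinates. The payoff functions $u_i:K\to\R$ are uniformly continuous.

\begin{defn}[Differentiable concave game]
The game is a \emph{differentiable concave game} if there are uniformly continuous functions $D_i:K\to\R^{n_i}$ such that
\[u_i(z,x^{-i})\leq u_i(x)+\langle D_i(x),z-x^i\rangle\qquad(x\in K,\ z\in K_i).\]
\end{defn}

This holds when $u_i$ is concave in $x^i$ and its gradient with respect to $x^i$ is uniformly continuous on $K$. The mixed extension of a finite game is an example. No differentiability in $x^{-i}$ is required.

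A rough function of a player's own strategy would destroy concavity. So let $L_j$ replace by $0$ the whole block of the player who controls the $j$-th coordinate, and define $W$ by \eqref{defg}. Then the block $W^i$ depends only on $x^{-i}$. The \emph{perturbed game} has the payoffs
\[U_i(x)=u_i(x)+\langle W^i(x^{-i}),x^i\rangle-\frac\varepsilon2\|x^i\|^2.\]
The added terms do not depend on the functions $u_i$, and $|U_i-u_i|\leq n\varepsilon$.

\begin{thm}\label{nash}
For every differentiable concave game, almost surely the perturbed game has an exact Nash equilibrium.
\end{thm}
\begin{proof}
Put $G_i(x)=D_i(x)+W^i(x^{-i})-\varepsilon x^i$. Then
\begin{equation}\label{conc}
U_i(z,x^{-i})\leq U_i(x)+\langle G_i(x),z-x^i\rangle-\frac\varepsilon2\|z-x^i\|^2.
\end{equation}
Define $f$ by $f^i(x)=(1-\varepsilon)x^i+D_i(x)$, so that $f^i+W^i=x^i+G_i$. The projection $\pi$ acts on each block separately. If $x=\pi(f(x)+W(x))$, then $\langle G_i(x),z-x^i\rangle\leq0$ for all $i$ and all $z\in K_i$, and $x$ is a Nash equilibrium by \eqref{conc}. By Theorem \ref{general} it remains to construct a correction for each $j$. Let $i$ be the player who controls the $j$-th coordinate.

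\medskip\noindent(1) \emph{Best replies.} Fix $x^{-i}$ and $\omega$. Suppose that the payoffs of $z,z'\in K_i$ are within $\eta$ of $\sup U_i(\cdot,x^{-i})$. Applying \eqref{conc} at their midpoint to each of them and adding, we get $\|z-z'\|^2\leq8\eta/\varepsilon$. So a maximizing sequence converges to a unique best reply $\beta$. The same estimate shows that $\beta$ is uniformly continuous in $(x^{-i},\omega)$.

Put $\hat x=(\beta,x^{-i})$. Let $z\in K_i$ and $z_t=\beta+t(z-\beta)$, where $0<t\leq1$. Since $\beta$ is at least as good as $z_t$, \eqref{conc} at $z_t$ gives $\langle G_i(z_t,x^{-i}),z-\beta\rangle\leq0$. Letting $t\to0$, we see that the point
\[\hat y^i=\beta+G_i(\hat x)=f^i(\hat x)+W^i(x^{-i})\]
has projection $\beta$ on $K_i$.

\medskip\noindent(2) \emph{The correction.} For $y\in\R^n$ put $x=\pi y$ and $\rho_jy=(\hat y^i,y^{-i})$. This function is uniformly continuous. It satisfies (a) because $W^i$ does not involve $w_j$. It satisfies (b) because $\pi\rho_jy=\hat x$, and hence $g^i(\rho_jy)=0$.

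For (c), note that $g^i(y)=y^i-x^i-G_i(x)$ and $\langle y^i-x^i,x^i-\beta\rangle\geq0$. By \eqref{conc},
\[\langle g^i(y),x^i-\beta\rangle\geq\langle G_i(x),\beta-x^i\rangle\geq\frac\varepsilon2\|x^i-\beta\|^2.\]
So $\|x-\hat x\|\leq2\|g(y)\|/\varepsilon$. Since $y^i-\hat y^i=g^i(y)+f^i(x)-f^i(\hat x)$, property (c) follows from the uniform continuity of $f$.
\end{proof}

Two examples show what the hypotheses do. Let $F$ be a computable self-map of $[0,1]^2$ without computable fixed points \cite{baigger}, and let two players choose points $x,y\in[0,1]^2$.

First take
\[u_1=-\|x-F(y)\|^2,\qquad u_2=-\|y-x\|^2.\]
This is a differentiable concave game. Its equilibria are given by $x=y=F(y)$, so none is computable. Thus the perturbation cannot be omitted from Theorem \ref{nash}.

Next take
\[u_1=-\|x-F(y)\|,\qquad u_2=-\|y-x\|.\]
These payoffs are concave in the player's own strategy but not differentiable. For small $\varepsilon$ the added terms have Lipschitz constant less than $1$ in that strategy, so they do not change the best replies. The perturbed game has the same equilibria as before, for every $\omega$. With the function $F$ described in the next section, almost no $\omega$ computes one of them. Thus differentiability cannot be omitted either.

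Theorem \ref{main} also applies to competitive economies, a direction suggested in \cite{ta2}. Let $K$ be the price simplex in $\R^n$, and let $\zeta:K\to\R^n$ be a uniformly continuous excess demand function which satisfies Walras' law $\langle x,\zeta(x)\rangle=0$. With $W$ as in Theorem \ref{main} put
\[\tilde\zeta_i(x)=\zeta_i(x)+W_i(x)-\langle x,W(x)\rangle\qquad(1\leq i\leq n).\]
This function satisfies Walras' law too.

\begin{cor}
Almost surely there exists a price vector $x$ with $\tilde\zeta_i(x)\leq0$ for all $i$.
\end{cor}
\begin{proof}
Apply Theorem \ref{main} to $f(x)=x+\zeta(x)$. The resulting $x$ satisfies $\langle\zeta(x)+W(x),z-x\rangle\leq0$ for all $z\in K$. Take for $z$ the $i$-th vertex of $K$.
\end{proof}

\section{Constant perturbations}\label{sec5}

We now show that constant perturbations in dimension $n$ leave the whole difficulty of dimension $n-1$ in place.

\begin{thm}\label{const}
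Let $n\geq2$, and let $F$ be a uniformly continuous self-map of $[0,1]^{n-1}$. We can construct a bounded uniformly continuous $f:\R^n\to\R^n$ with the following property. If the coordinates of $v\in(-\frac12,\frac12)^n$ are apart from all rational numbers and $y=f(y)+v$, then $(y_2,\dots,y_n)$ is a fixed point of $F$. If $F$ is computable, so is $f$.
\end{thm}
\begin{proof}
Put $q=2^{n+1}$. For $1\leq i\leq n$ let $C_i\subset[0,1]$ be the Cantor set of the numbers $2^{i-1}\sum_{k\geq1}d_kq^{-k}$ with $d_k\in\{0,1\}$. Let $\kappa_i:\R\to\R$ be the nondecreasing continuous function which sends this number to $\sum_kd_k2^{-k}$, is constant on each gap of $C_i$, and has slope $1$ outside the convex hull of $C_i$.

If $\kappa_i(t)\in(0,1)$ is apart from all rationals, then $t\in C_i$. Indeed, $\kappa_i(t)$ has a binary expansion with infinitely many zeros and ones. This expansion determines a point $c\in C_i$, and each of $t<c$, $t>c$ would give $\kappa_i(t)\neq\kappa_i(c)$.

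The base $q$ digits of a sum $c_1+\dots+c_n$ with $c_i\in C_i$ are less than $q/2$, and their binary digits determine all the $c_i$. If two such sums first differ in the $k$-th digit, they differ by at least $q^{-k}/2$, while their $i$-th summands differ by at most $q^{1-k}$. So $c_i$ is a Lipschitz function of the sum. Extending it linearly over the gaps, and by constants outside, we obtain a bounded Lipschitz function $\alpha_i:\R\to\R$ with $\alpha_i(c_1+\dots+c_n)=c_i$.

Write $y'=(y_2,\dots,y_n)$, let $\pi'$ be the projection onto $[0,1]^{n-1}$, and put $(e_2,\dots,e_n)=y'-F(\pi'y')$. Define
\[z_i=e_i+\alpha_i(y_1)\quad(i\geq2),\qquad z_1=y_1-\sum_{i\geq2}\min(\max(z_i,0),1),\]
and $f_i(y)=y_i-\kappa_i(z_i)+\frac12$. The functions $z_i-y_i$ and $\kappa_i(t)-t$ are bounded, so $f$ is bounded.

Let $y=f(y)+v$ with $v$ as in the statement. Then $\kappa_i(z_i)=v_i+\frac12$, so $z_i\in C_i$ for all $i$. Hence $y_1=z_1+\dots+z_n$ and $\alpha_i(y_1)=z_i$. This gives $e_i=0$ for $i\geq2$, that is, $y'=F(\pi'y')$. Therefore $y'\in[0,1]^{n-1}$ and $y'=F(y')$.
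\end{proof}

All the functions $f+v$ map one large cube into itself, and we may rescale this cube to $[0,1]^n$. A full set of vectors $v$ contains a vector as in Theorem \ref{const}. So the statement of Theorem \ref{main} for small uniformly distributed constants implies Brouwer's theorem in dimension $n-1$. Already for $n=2$ this is the intermediate value theorem, which is not constructive \cite{br}.

For $n\geq3$ more is true. Weak K\"onig's lemma is Weihrauch reducible to Brouwer's theorem for the square \cite{blmp}. Hence there is a computable self-map $F$ of the square such that any oracle which computes a fixed point of $F$ computes a complete consistent extension of Peano arithmetic. Such oracles form a null set \cite{js}. Add constant coordinates to $F$ if $n>3$, and apply Theorem \ref{const}. We obtain a computable $f$ such that, for almost every $v\in(-\frac12,\frac12)^n$, no fixed point of $f+v$ is computable from $v$.

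\section{Concluding Remarks}

The following questions remain.
\begin{enumerate}
\item The hitting stages use a H\"older exponent below $1/n$, because a random curve must hit a point of $\R^n$. We have not shown that this degree of roughness is necessary. Does Theorem \ref{main} hold in all dimensions for some Lipschitz random perturbation?
\item Are there similar theorems for Schauder's fixed point theorem, and for mixed equilibria of continuous games that are not concave?
\end{enumerate}

\appendix
\section{Proof of Lemma \ref{index}}\label{app}

We use the prism argument familiar from simplicial homotopy methods \cite{eaves}. Suppose that $g$ varies by at most $\eta$ on a simplex $\sigma$, and that for each $i=0,\dots,n$ some point of $\sigma$ satisfies $\lambda_i(g)>-\eta$. Then every $y\in\sigma$ satisfies $g_i(y)>-2\eta$ for $1\leq i\leq n$, and $\sum_ig_i(y)<(n+1)\eta$. Consequently
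\begin{equation}\label{small}
|g(y)|<3n\eta\qquad(y\in\sigma).
\end{equation}

Every labeling in the statement is an $\eta$-labeling for $\eta=c/(3n)$. Two triangulations have a common refinement, so it suffices to compare labelings on $T$ and $T'$, where $T'$ refines $T$. Triangulate $P\times[0,1]$ with $T$ at the bottom and $T'$ at the top. To do this, take the simplices $\sigma$ of $T$ in order of increasing dimension, and join the center of $\sigma\times[0,1]$ to its already triangulated boundary. Give each new vertex $(y,t)$ a label $i$ with $\lambda_i(g(y))>-\eta$.

Each $(n+1)$-simplex has either no fully labeled $n$-face or exactly two. An $n$-face belongs to one $(n+1)$-simplex if it lies in the top, the bottom or $\partial P\times[0,1]$, and to two otherwise. Every simplex projects into a simplex of $T$. So by \eqref{small} no fully labeled $n$-face lies in $\partial P\times[0,1]$. Counting incidences, we find that the total number of fully labeled $n$-simplices in the top and the bottom is even. Hence the index is well defined.

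If the index is odd, every sufficiently fine labeling has a fully labeled simplex, and \eqref{small} gives (1). For (2), the boundaries of $P^\pm$ lie in $\partial P\cup(P^-\cap P^+)$. We count in a fine labeling of $P$ for which $P^-$ and $P^+$ are unions of simplices.

For (3), on the facet $\lambda_i(y)=-n(R+1)$ we have
\[\lambda_i(g(y))\leq-n(R+1)+nR=-n.\]
So $|g|\geq1$ on this facet, and an $\eta$-labeling with $\eta\leq1$ does not use the label $i$ there. By Lemma \ref{sperner} the index of $\Delta$ is odd. \qed

\begin{thebibliography}{99}
\bibitem{baigger} G. Baigger, Die Nichtkonstruktivit\"at des Brouwerschen Fixpunktsatzes, \emph{Arch. Math. Logik Grundlag.} 25 (1985), 183--188.
\bibitem{bde} R. Balka, U. B. Darji and M. Elekes, Hausdorff and packing dimension of fibers and graphs of prevalent continuous maps, \emph{Adv. Math.} 293 (2016), 221--274.
\bibitem{bb} E. Bishop and D. Bridges, \emph{Constructive Analysis}, Springer, 1985.
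\bibitem{bgh} V. Brattka, G. Gherardi and R. H\"olzl, Probabilistic computability and choice, \emph{Inform. and Comput.} 242 (2015), 249--286.
\bibitem{blmp} V. Brattka, S. Le Roux, J. S. Miller and A. Pauly, Connected choice and the Brouwer fixed point theorem, \emph{J. Math. Log.} 19 (2019); arXiv:1206.4809.
\bibitem{br} D. Bridges and F. Richman, \emph{Varieties of Constructive Mathematics}, Cambridge University Press, 1987.
\bibitem{chr} J. P. R. Christensen, On sets of Haar measure zero in abelian Polish groups, \emph{Israel J. Math.} 13 (1972), 255--260.
\bibitem{collins} P. Collins, Computability and representations of the zero set, \emph{Electron. Notes Theor. Comput. Sci.} 221 (2008), 37--43.
\bibitem{cp} T. Crook and A. Pauly, The Weihrauch degree of finding Nash equilibria in multiplayer games, arXiv:2109.00972.
\bibitem{dalen} D. van Dalen, Brouwer's $\varepsilon$-fixed point and Sperner's lemma, \emph{Theoret. Comput. Sci.} 412 (2011), 3140--3144.
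\bibitem{eaves} B. C. Eaves, Homotopies for computation of fixed points, \emph{Math. Programming} 3 (1972), 1--22.
\bibitem{fort} M. K. Fort, Jr., Essential and non essential fixed points, \emph{Amer. J. Math.} 72 (1950), 315--322.
\bibitem{hendtlass} M. Hendtlass, Fixed point theorems in constructive mathematics, \emph{J. Log. Anal.} 4 (2012).
\bibitem{hsy} B. R. Hunt, T. Sauer and J. A. Yorke, Prevalence: a translation-invariant ``almost every'' on infinite-dimensional spaces, \emph{Bull. Amer. Math. Soc.} 27 (1992), 217--238.
\bibitem{js} C. G. Jockusch, Jr. and R. I. Soare, $\Pi^0_1$ classes and degrees of theories, \emph{Trans. Amer. Math. Soc.} 173 (1972), 33--56.
\bibitem{kahane} J.-P. Kahane, \emph{Some Random Series of Functions}, 2nd ed., Cambridge University Press, 1985.
\bibitem{kawai} T. Kawai, Constructive equivalence between Brouwer's fixed-point theorem and weak K\"onig's lemma, arXiv:2609.04644.
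\bibitem{orevkov} V. P. Orevkov, A constructive mapping of the square onto itself displacing every constructive point, \emph{Soviet Math. Dokl.} 4 (1963), 1253--1256.
\bibitem{st} N. Shioji and K. Tanaka, Fixed point theory in weak second-order arithmetic, \emph{Ann. Pure Appl. Logic} 47 (1990), 167--188.
\bibitem{ta1} Y. Tanaka, Constructive proof of Brouwer's fixed point theorem for sequentially locally non-constant functions, arXiv:1103.1776.
\bibitem{ta2} Y. Tanaka, Constructive proof of the existence of Nash equilibrium in a finite strategic game with sequentially locally non-constant payoff functions by Sperner's lemma, arXiv:1103.1980.
\end{thebibliography}
\end{document}
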